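# ON PRECOLLAPSIBILITY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Studený's theorem that, for a finite undirected graph $G$ and a nonempty set $T$ of its nodes, the marginals for $T$ of discrete $G$-Markovian distributions are exactly the distributions Markovian with respect to the marginal graph $G^T$. As in the original theorem, zero probabilities are allowed and the finite state spaces outside $T$ may be chosen freely. The required extension is given by one formula and verified by one observation on connected sets, without induction or distinction of cases. The companion theorem for hypergraphs and strictly positive factorizable distributions is proved by inverting a matrix close to the identity.

## 1. Introduction

Asmussen and Edwards [1] and Frydenberg [4] determined when marginalizing a loglinear or graphical model gives the model of the induced hypergraph or subgraph. Studený [6] showed that, if the state spaces of the removed variables are not prescribed, the result is always the model of *some* graph. He called this property *precollapsibility*. His main theorem [6, Theorem 3.1] establishes it for undirected graphs and discrete distributions with zeros allowed. A second theorem [6, Theorem 4.1] establishes it for hypergraphs and strictly positive discrete distributions.

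The substance of the main theorem is that every distribution Markovian with respect to the marginal graph extends to one Markovian with respect to the original graph. In [6] the removed nodes are restored one at a time, each as a copy of its neighbours. This needs the fact that graphs can be marginalized in stages, and a lemma listing three properties of the one-node extension, whose verification is left to the reader. The Markov property is then checked in three cases, according to the position of the restored node, the last by a semigraphoid calculation.

The present paper keeps the idea of copying and replaces the verification. Every node of $T$ passes its value to all nodes that it can reach without meeting another node of $T$. These nodes form a connected *region*, and the regions along a path of the marginal graph have a connected union. A separating set must meet this union, and the Markov property follows at once.

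Section 3 contains the whole proof, which uses only the definitions. Section 4, which is independent of it, proves the hypergraph theorem. An example and a comparison with earlier work close the paper.

## 2. Basic concepts

### 2.1. DISCRETE DISTRIBUTIONS

Let $N$ be a nonempty finite set. A *discrete distribution* over $N$ consists of nonempty finite state spaces $\mathbf X_i$, $i\in N$, and a probability distribution $P$ on their product. The state spaces may differ from one distribution to another. For $A\subset N$ we write $\mathbf X_A=\prod_{i\in A}\mathbf X_i$, which is a one-point set if $A=\emptyset$. The subvector of $x$ indexed by $A$ is $x_A$, and the marginal of $P$ on $\mathbf X_A$ is $P^A$. For a class $\mathcal L$ of distributions, $\mathcal L^A=\{P^A;\ P\in\mathcal L\}$.

Let $\xi$ be a random vector with distribution $P$ and let $A,B,C\subset N$ be pairwise disjoint. The statement $A\perp\!\!\!\perp B\,|\,C\ (P)$ means that $\xi_A$ and $\xi_B$ are independent conditionally on each value of $\xi_C$ of positive probability. It holds trivially if $A$ or $B$ is empty, and it depends only on the marginal for $A\cup B\cup C$.

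### 2.2. UNDIRECTED GRAPHS

A *path* in an undirected graph $G$ over $N$ is a sequence of nodes $u_1,\dots,u_n$, $n\ge1$, in which consecutive nodes are joined by a line. Any path can be shortened, by deleting nodes, to a path with the same ends and no repeated node. A set of nodes is *connected* if any two of its nodes are joined by a path within the set.

For pairwise disjoint $A,B,C$ we write $A\perp\!\!\!\perp B\,|\,C\ (G)$ if every path from $A$ to $B$ meets $C$. A distribution $P$ over $N$ is *$G$-Markovian* if $A\perp\!\!\!\perp B\,|\,C\ (G)$ always implies $A\perp\!\!\!\perp B\,|\,C\ (P)$. The class of all discrete $G$-Markovian distributions is $\mathcal M(G)$.

For $\emptyset\ne T\subset N$, the *marginal graph* $G^T$ has node set $T$. Distinct $u,v\in T$ are joined by a line in $G^T$ iff some path in $G$ from $u$ to $v$ avoids $T\setminus\{u,v\}$.

### 2.3. HYPERGRAPHS

A *hypergraph* $\mathcal C$ over $N$ is a family of pairwise incomparable sets with union $N$. The class $\mathcal F_+(\mathcal C)$ consists of the discrete distributions of the form $P(x)=\prod_{L\in\mathcal C}f_L(x_L)$ with strictly positive functions $f_L$.

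Let $\emptyset\ne T\subset N$. Take the smallest equivalence relation on $\mathcal C$ under which two sets are equivalent whenever they share a node outside $T$. For each equivalence class $\mathcal E$ put
$$Z_{\mathcal E}=\Big(\bigcup\mathcal E\Big)\cap T,\qquad K_{\mathcal E}=\Big(\bigcup\mathcal E\Big)\setminus T .$$
The sets $K_{\mathcal E}$ are pairwise disjoint and cover $N\setminus T$. The *marginal hypergraph* $\mathcal C^T$ consists of the inclusion-maximal sets among the $Z_{\mathcal E}$.

## 3. Precollapsibility for undirected graphs

Fix $G$ and $\emptyset\ne T\subset N$. The *region* $R_t$ of $t\in T$ is the set of nodes reachable from $t$ by a path in $G$ avoiding $T\setminus\{t\}$. It is connected, and $R_t\cap T=\{t\}$. For $A\subset N$ put
$$A^*=\{t\in T;\ R_t\cap A\neq\emptyset\}.$$

**LEMMA 3.1** *If $A\perp\!\!\!\perp B\,|\,C\ (G)$, then every path in $G^T$ from $A^*$ to $B^*$ meets $C^*$.*

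*Proof.* If $u,v$ are joined by a line in $G^T$, a shortest path in $G$ from $u$ to $v$ avoiding $T\setminus\{u,v\}$ lies in $R_u$ except for its last node. So $R_u\cup R_v$ is connected in $G$. Hence, for a path $t_1,\dots,t_n$ in $G^T$ from $A^*$ to $B^*$, the set $R_{t_1}\cup\dots\cup R_{t_n}$ is connected in $G$. It meets $A$ and $B$, so it meets $C$. This says that some $t_i$ belongs to $C^*$. □

**THEOREM 3.1** *For every undirected graph $G$ over a finite set $N$ and every nonempty $T\subset N$ one has $\mathcal M(G)^T=\mathcal M(G^T)$.*

**Remark** As in [6], the state spaces outside $T$ are chosen in the proof, and the extension need not be strictly positive.

*Proof.* Let $P\in\mathcal M(G)$ and $A\perp\!\!\!\perp B\,|\,C\ (G^T)$. On any path in $G$ from $A$ to $B$ without repeated nodes, the nodes belonging to $T$ form a path in $G^T$ from $A$ to $B$, so one of them is in $C$. Thus $A\perp\!\!\!\perp B\,|\,C$ holds for $G$, hence for $P$, hence for $P^T$. This gives $P^T\in\mathcal M(G^T)$.

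Conversely, let $\xi=(\xi_t)_{t\in T}$ have distribution $Q\in\mathcal M(G^T)$. Let $P$ be the distribution of the vector $\eta$ defined by
$$\eta_v=(\xi_t;\ v\in R_t),\qquad v\in N,$$
where $\eta_v$ has the finite state space $\mathbf X_{\{v\}^*}$. For $t\in T$ one has $\eta_t=\xi_t$, so $P^T=Q$. For every $A\subset N$ the vector $\eta_A$ lists the coordinates of $\xi_{A^*}$, possibly with repetitions.

Suppose $A\perp\!\!\!\perp B\,|\,C\ (G)$ and put $A'=A^*\setminus C^*$, $B'=B^*\setminus C^*$. By Lemma 3.1 these sets are disjoint (consider paths with one node) and $A'\perp\!\!\!\perp B'\,|\,C^*\ (G^T)$. Condition on a value of $\eta_C$ of positive probability, which is the same as conditioning on a value of $\xi_{C^*}$. Then $\xi_{A'}$ and $\xi_{B'}$ are independent, because $Q\in\mathcal M(G^T)$. With $\xi_{C^*}$ fixed, $\eta_A$ is a function of $\xi_{A'}$ and $\eta_B$ is a function of $\xi_{B'}$, so they are independent too. Therefore $A\perp\!\!\!\perp B\,|\,C\ (P)$, and $P\in\mathcal M(G)$. □

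## 4. Precollapsibility for hypergraphs

Exact copying produces zeros, which are now forbidden. We therefore give a small positive weight to errors of copying and correct their effect by solving a linear system. Fix $\mathcal C$ and $\emptyset\ne T\subset N$. Below, $x$ denotes a configuration of nodes in $T$ and $y$ a configuration of nodes outside $T$.

**LEMMA 4.1** *Let $\mathcal E$ be an equivalence class from Section 2.3, let $Z=Z_{\mathcal E}$, $K=K_{\mathcal E}$, and let $q$ be a strictly positive function on the finite set $\mathbf X_Z$. Then there are finite state spaces $\mathbf X_w$, $w\in K$, and strictly positive functions $f_L$ on $\mathbf X_L$, $L\in\mathcal E$, such that*
$$q(x)=\sum_{y\in\mathbf X_K}\ \prod_{L\in\mathcal E}f_L(x_{L\cap T},y_{L\setminus T})\qquad\text{for all }x\in\mathbf X_Z .$$

*Proof.* If $K=\emptyset$, then $\mathcal E=\{Z\}$ and we take $f_Z=q$. Otherwise every $L\in\mathcal E$ meets $K$. Put $\mathbf X_w=\mathbf X_Z$ for all $w\in K$. Let $e_L(x,y)=1$ if the values $y_w$, $w\in L\setminus T$, are all equal and their common value agrees with $x$ on $L\cap T$. Let $e_L(x,y)=0$ otherwise. This function depends only on the coordinates in $L$.

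Any two members of $\mathcal E$ are linked by a chain in which consecutive sets share a node of $K$, and the sets $L\cap T$ cover $Z$. Hence $\prod_{L\in\mathcal E}e_L(x,y)=1$ iff $y_w=x$ for all $w\in K$.

Fix $w_0\in K$ and define a square matrix by
$$M_\varepsilon(x,z)=\sum_{y\in\mathbf X_K;\ y_{w_0}=z}\ \prod_{L\in\mathcal E}\big(e_L(x,y)+\varepsilon\big),\qquad x,z\in\mathbf X_Z .$$
It is continuous in $\varepsilon$, and $M_0$ is the identity. So $M_\varepsilon$ is invertible for small $\varepsilon$, and $M_\varepsilon^{-1}q\to q$ as $\varepsilon\to0$. Choose $\varepsilon>0$ for which $\alpha=M_\varepsilon^{-1}q$ is strictly positive. Take $f_L=e_L+\varepsilon$, and multiply one factor $f_L$ with $w_0\in L$ by $\alpha(y_{w_0})$. The sum in the statement is then $(M_\varepsilon\alpha)(x)=q(x)$. □

**THEOREM 4.1** *For every hypergraph $\mathcal C$ over a finite set $N$ and every nonempty $T\subset N$ one has $\mathcal F_+(\mathcal C)^T=\mathcal F_+(\mathcal C^T)$.*

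*Proof.* A distribution over $T$ belongs to $\mathcal F_+(\mathcal C^T)$ iff it equals $\prod_{\mathcal E}q_{\mathcal E}(x_{Z_{\mathcal E}})$ with strictly positive $q_{\mathcal E}$. Indeed, factors can be merged into those of the maximal sets, and factors equal to 1 can be inserted. Since the sets $K_{\mathcal E}$ are disjoint and cover $N\setminus T$, any functions $f_L$ satisfy
$$\sum_{y\in\mathbf X_{N\setminus T}}\ \prod_{L\in\mathcal C}f_L=\prod_{\mathcal E}\Big(\sum_{y\in\mathbf X_{K_{\mathcal E}}}\ \prod_{L\in\mathcal E}f_L\Big).$$
If the $f_L$ are strictly positive, the bracket for $\mathcal E$ is a strictly positive function of $x_{Z_{\mathcal E}}$. This gives $\mathcal F_+(\mathcal C)^T\subset\mathcal F_+(\mathcal C^T)$.

Conversely, let $Q=\prod_{\mathcal E}q_{\mathcal E}\in\mathcal F_+(\mathcal C^T)$. Apply Lemma 4.1 to each class so that its bracket equals $q_{\mathcal E}$. Then $P=\prod_{L\in\mathcal C}f_L$ has marginal $Q$. In particular it sums to 1, and so $P\in\mathcal F_+(\mathcal C)$. □

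## 5. Example

**Example 5.1** Let $G$ be the path $1-a-b-2-3$ and let $T=\{1,2,3\}$. The regions are $R_1=\{1,a,b\}$, $R_2=\{2,a,b\}$ and $R_3=\{3\}$, and $G^T$ is the path $1-2-3$. The extension of Section 3 is $\eta_a=\eta_b=(\xi_1,\xi_2)$.

For the separation $\{1,a\}\perp\!\!\!\perp\{3\}\,|\,\{2\}\ (G)$ one gets $A'=\{1\}$, $B'=\{3\}$ and $C^*=\{2\}$. The required independence is thus the Markov property of $Q$. For $\{1\}\perp\!\!\!\perp\{2,3\}\,|\,\{a\}\ (G)$ one gets $C^*=\{1,2\}$ and $A'=\emptyset$. Here the independence holds because $\eta_a$ determines $\eta_1$.

## 6. Discussion

Both theorems are due to Studený [6], and only their proofs are offered as new. The use of copies comes from his Lemma 3.2. The use of slightly perturbed copies comes from his Lemma 4.1, where a fixed-point argument is indicated and its details are omitted. The matrix $M_\varepsilon$ replaces that argument and treats a whole class of sets at once. His Example 5.1, a cycle of length four, shows that Theorem 3.1 fails if all distributions are required to be strictly positive.

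The easy inclusions are proved here in the usual way. For factorizing distributions see also Castillo, Ferrándiz and Sanmartín [2]. Yeung et al. [7] study the marginal graph as the smallest graph that always represents a subfield of a Markov random field.

The closest later construction that I know of is in the preprint [5, Theorem 5], of which I have seen only excerpts. There a polymatroid is extended backwards through a sequence of minor operations and vertex eliminations, one operation at a time, by substitutions that preserve unions. For entropy functions, an eliminated vertex receives the joint variable of its neighbours, as in [6]. The map $A\mapsto A^*$ is a substitution of the same kind. The simplification consists in defining it for all removed nodes at once through their membership in regions, so that Lemma 3.1 settles every separation directly.

The device behind that lemma, namely that a chain of touching connected sets has a connected union, is standard in the theory of graph minors [3, Chapter 12].
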